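# A Sharp Threshold for the Optimality of Myopic Sensing over Many Stationary, Positively Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each slot a user senses $k$ of $N$ independent, identical, positively correlated two-state Markov channels, and transmits on at most $m$ of those found available. Liu, Liu and Ahmad gave sufficient conditions for the myopic policy to be optimal in this model. We determine how far these conditions can be weakened when the channels start in steady state and $N$ is large. We define a number $\Theta$ by a linear recursion in $k+1$ variables and compare it with their constant $\underline{\mathcal R}$. If $\Theta<\underline{\mathcal R}$, myopic sensing is exactly optimal. If $\Theta>\underline{\mathcal R}$, its loss is bounded away from zero uniformly in $N$. Both statements hold once $N\ge Ck\log(2k/|\Theta-\underline{\mathcal R}|)$, where $C$ depends only on the transition probabilities. They cover all $k$ and $m$ under the finite horizon, discounted and average reward criteria. For a fixed channel and an infinite horizon, the threshold is crossed at a single critical value of $m$, which equals $kp_{11}+z\sqrt k+O(1)$ for an explicit $z$.

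**Index Terms.** Opportunistic spectrum access, POMDP, restless bandits, myopic policy, necessary condition, average reward.

## I. Introduction

We study the following control problem. There are $N$ independent Markov chains on $\{0,1\}$ with common transition probabilities $p_{ij}$. In every slot a user observes $k$ of them and earns one unit for each one seen in state 1, up to a cap of $m\le k$. In opportunistic spectrum access the chains are channels, state 1 means "good", and $m$ is the number of simultaneous transmissions the radio supports. The myopic policy senses the $k$ channels most likely to be good. When $m<k$ it may waste sensors on good channels that cannot be used, so its optimality is in question.

For $p_{11}\ge p_{01}$, the myopic policy is optimal when $k=m=1$ [2], [3], and more generally when $k=m$ [4]. Liu, Liu and Ahmad [1] treated the general $(k,m)$ model. Let $\underline{\mathcal R}$ and $\overline{\mathcal R}$ be the least and greatest marginal rewards of a good channel, let $\beta$ be the discount factor, and put $\delta=p_{11}-p_{01}$. Their conditions are $\beta\le\underline{\mathcal R}/\overline{\mathcal R}$ for a finite horizon and $\delta/(1-\delta)<\underline{\mathcal R}/\overline{\mathcal R}$ for an infinite horizon. Related conditions on a ratio of marginal rewards appear in [6]–[8]. All of these are only sufficient.

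Less is known in the other direction. The counterexamples in [5] and [1] have horizons 2 and 5. Both start from beliefs outside $[p_{01},p_{11}]$, which cannot recur after the first slot. They therefore leave open whether myopic sensing of positively correlated channels can fail from a stationary start or under the average reward criterion. A long-run failure is shown in [9], but in a different model, where the user may transmit without probing.

The contribution of this paper is to locate the boundary between optimality and non-optimality for large $N$ and a stationary start. Table I summarizes the result. The number $\Theta_T$ is defined in Section II-C and does not depend on $N$.

| Criterion | Sufficient condition of [1] | Optimal if | Not optimal if |
|---|---|---|---|
| Horizon $T$ | $\beta\le\underline{\mathcal R}/\overline{\mathcal R}$ | $\Theta_T<\underline{\mathcal R}$ | $\Theta_T>\underline{\mathcal R}$ |
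| Discounted or average | $\frac{\delta}{1-\delta}<\underline{\mathcal R}/\overline{\mathcal R}$ | $\Theta_\infty<\underline{\mathcal R}$ | $\Theta_\infty>\underline{\mathcal R}$ |

*Table I. Summary for $0<p_{01}<p_{11}<1$. The last two columns assume a stationary start and large $N$. At equality the loss tends to zero as $N\to\infty$.*

The true region can be much larger than the known one. For $(k,m)=(2,1)$ the average reward condition of [1] requires $\delta<0.382$, whereas myopic sensing is average optimal for large $N$ whenever $\delta\le0.85$. On the other hand, for any fixed positively correlated channel and large $k$, it fails for large $N$ unless $m/k\ge p_{11}-O(k^{-1/2})$.

The proof shows that one deviation decides the matter: when all $k$ sensed channels have just been found good, rest one of them and sense a new channel instead. If this loses, then for large $N$ no policy beats the myopic one, including policies that build up a reserve of good channels over many slots.

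Several tools are borrowed. Bounding a value function by interpolation of beliefs goes back to [10], [11]. The limit of infinitely many channels is considered in [2], [9]. Our contraction estimate is a variant of [1, Lemma 7], and our sign-change argument is standard in total positivity [12].

Section II sets up the problem. Sections III and IV treat finite and infinite horizons. Section V discusses limitations and Section VI concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Problem formulation

Throughout, $0<p_{01}<p_{11}<1$ and $1\le m\le k<N$. Put
$$
\delta=p_{11}-p_{01},\qquad \pi=\frac{p_{01}}{1-\delta},\qquad \theta=p_{11}-\pi=\delta(1-\pi).
$$
Thus $\pi$ is the stationary probability of the good state, and $p_{11}=\delta+(1-\delta)\pi$.

The *belief* of a channel is its conditional probability of being good. After a slot, a sensed channel has belief $p_{11}$ if it was good and $p_{01}$ if it was bad. An unsensed belief $x$ becomes $\tau(x)=\pi+\delta(x-\pi)$. The *stationary start* is $\bar\pi=(\pi,\dots,\pi)$.

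The user maximizes one of three objectives:

- **(P1)** the expected discounted reward over $T\ge2$ slots, with $0<\beta\le1$;
- **(P2)** the expected discounted reward over an infinite horizon, with $0<\beta<1$;
- **(P3)** the lower limit of the expected reward per slot, for which we set $\beta=1$.

Let $V_t$ and $W_t$ be the optimal and myopic values with $t$ slots remaining. Both are symmetric in the beliefs, and $W_t$ does not depend on how ties are broken. The *loss* is the optimal value minus the myopic value.

### B. Properties of the expected reward

For $u\in[p_{01},p_{11}]^{k-1}$, let $X_u$ be a sum of independent Bernoulli$(u_i)$ variables. The expected reward from sensing beliefs $(u,x)$ is affine in $x$, with slope $g(u)=P(X_u<m)$. The least slope is
$$
\underline{\mathcal R}=P(Y<m),\qquad Y\sim\mathrm{Bin}(k-1,p_{11}).
$$
The greatest slope, $\overline{\mathcal R}$, is obtained by replacing $p_{11}$ with $p_{01}$.

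**Proposition 1 (Likelihood ratio).** *The ratio $\ell_u(j)=P(X_u=j)/P(Y=j)$ is nonincreasing on $\{0,\dots,k-1\}$. It is strictly decreasing if every $u_i<p_{11}$.*

*Proof.* Let $r_i=u_ip_{10}/((1-u_i)p_{11})\le1$. Up to a positive constant, $\ell_u(j)$ is the expected product of $j$ of the $r_i$ drawn without replacement. One more draw multiplies this product by a factor at most 1, and by a factor less than 1 in the strict case. ∎

### C. The threshold

With all summands independent, define
$$
Y_n\sim\mathrm{Bin}(n,p_{11})+\mathrm{Bin}(k-1-n,\pi)\qquad(0\le n<k),
$$
$$
Z_n\sim\begin{cases}Y_n+\mathrm{Bin}(1,\pi),&n<k,\\ \mathrm{Bin}(k,p_{11})+\mathrm{Bin}(n-k,\delta),&n\ge k.\end{cases}
$$
Both families increase stochastically with $n$. Let $\mu_0=0$ and
$$
\mu_t(n)=\begin{cases}P(Y_n<m)+\beta\theta\,\mathbb E\mu_{t-1}(Y_n),&n<k,\\ \beta\delta\,\mathbb E\mu_{t-1}(Z_n),&n\ge k.\end{cases}\tag{1}
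$$
Lemma 2 will identify $\mu_t(n)$ as the value of a unit of belief above $\pi$ when $n$ other channels have belief $p_{11}$.

The recursion is monotone and contracts the supremum norm by a factor at most $\delta$. Hence $\mu_t$ increases to a limit $\mu_\infty$, and
$$
0\le\mu_t\le\frac1{1-\beta\theta},\qquad \mu_\infty-\mu_t\le\frac{\delta^t}{1-\delta}.\tag{2}
$$

**Definition 1.** For $2\le T\le\infty$, let
$$
\Theta_T=\beta\delta\pi\,\mathbb E\,\mu_{T-2}(Y+1).
$$

Only the values $n=0,\dots,k$ enter this definition, and they form a closed system in (1). So $\Theta_\infty$ is found by solving $k+1$ linear equations. The sequence $\Theta_T$ is nondecreasing. Since $1-\beta\theta\ge\pi$,
$$
\Theta_T\le\gamma:=\frac{\beta\delta\pi}{1-\beta\theta}\le\delta.\tag{3}
$$

### D. A rounded system

Call a belief *high* if it equals $p_{11}$ and *low* if it lies in $[p_{01},\pi]$. The *rounded system* has only high and low beliefs. It differs from the original system in one rule. An unsensed high belief stays high with probability $\delta$ and otherwise becomes $\pi$, independently of everything else, and the user sees the outcome. Let $\widetilde V_t$ and $U_t$ be its optimal and myopic values.

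**Proposition 2 (Rounding).** *At every state of the rounded system, $V_t\le\widetilde V_t$. If the state has at most $k$ high beliefs, then $W_t=U_t$.*

*Proof.* A fixed rule mapping observation histories to actions has a value that is affine in each initial belief. So $V_t$ is convex in each belief. Rounding preserves the mean, because $\delta p_{11}+(1-\delta)\pi=\tau(p_{11})$. Jensen's inequality in the dynamic programming equation gives the first claim by induction.

From a state with at most $k$ high beliefs, the myopic policy senses all of them and produces at most $k$ new ones. Rounding therefore never occurs, which gives the second claim. ∎

## III. Finite Horizon

**Theorem 1 (Optimality of myopic sensing).** *There is a constant $C$, depending only on $p_{01}$ and $p_{11}$, such that the following holds for (P1) from the stationary start. Let $\Delta=|\underline{\mathcal R}-\Theta_T|$.*

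1. *If $\Theta_T<\underline{\mathcal R}$ and $N\ge Ck\log(2k/\Delta)$, the myopic policy is optimal.*
2. *If $\Theta_T>\underline{\mathcal R}$ and $N\ge Ck\log(2k/\Delta)$, its loss is at least $\beta\theta\pi^k\Delta/2$.*
3. *If $\Theta_T=\underline{\mathcal R}$, its loss tends to zero as $N\to\infty$.*

The proof uses four lemmas. The first shows that the single inequality $\Theta_T\le\underline{\mathcal R}$ implies the corresponding inequality for every set of sensed beliefs.

**Lemma 1 (Monotonicity).** *Suppose $\Theta_T\le\underline{\mathcal R}$ and $1\le t\le T-1$. Then:*

- *(a) $\beta\delta\pi\,\mathbb E\mu_{t-1}(X_u+1)\le g(u)-(1-\delta)\Delta$ for all $u\in[p_{01},p_{11}]^{k-1}$;*
- *(b) $\beta\delta\,\mathbb E\mu_{t-1}(Z_n)\le\mu_t(n)$ for all $n$;*
- *(c) $\mu_t(n)$ is nonincreasing in $n$.*

We next quantify the fact that most channels have not been sensed recently. Put
$$
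L=\lfloor (N-2)/k\rfloor-1,\qquad \varepsilon=k^2L^2\delta^L,
$$
and assume $L\ge1$ and $\varepsilon\le1$. In every $O(\cdot)$ involving $\varepsilon$, the constant depends only on $p_{01}$ and $p_{11}$.

Call a collection of beliefs *$s$-fresh* if, for every $j\ge0$, at most $kj+s$ of its entries lie below $\pi-\delta^j$. Every action preserves this property, in both systems. Indeed, no entry is below $\pi-1$, and for $j\ge1$ an entry below $\pi-\delta^j$ was either just sensed or was previously below $\pi-\delta^{j-1}$.

In particular, all states reachable from $\bar\pi$ are 0-fresh. Since $N\ge k(L+1)+2$, in any 2-fresh state the myopic policy senses only beliefs that are at least $\pi-\delta^L$.

**Lemma 2 (Marginal values).** *Let $\sigma$ be a 1-fresh collection of $N-1$ beliefs, of which $n$ are high and the rest low. Let $b$ be low.*

- *(L1) For all $t$, $\;U_t(p_{11},\sigma)-U_t(b,\sigma)=\theta\mu_t(n)+O(\varepsilon)$.*
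- *(L2) If $n\le k$ and $\pi\le a\le p_{11}$, then for all $t$, $\;W_t(a,\sigma)-W_t(b,\sigma)=(a-\pi)\mu_t(n)+O(\varepsilon)$.*
- *(L3) If $\Theta_T\le\underline{\mathcal R}$, $t\le T-1$ and $b\le a\le\pi$, then $\;U_t(a,\sigma)-U_t(b,\sigma)\le(a-b)\big(\mu_t(n)+O(\varepsilon)\big)$.*

The error in (L3) is proportional to $a-b$. This lets us compare channels with nearly equal beliefs, and so obtain exact optimality at finite $N$.

The *gain* of a one-step deviation is the value of taking that action and then sensing myopically, minus the myopic value.

**Lemma 3 (No profitable deviation).** *Suppose $\Theta_T\le\underline{\mathcal R}$. In a 0-fresh state of the rounded system with $t\le T-1$ slots remaining, every one-step deviation has gain at most $O(k\sqrt\varepsilon)$. The gain is nonpositive if $\varepsilon\le c\Delta^2$, where $c>0$ depends only on $p_{01}$ and $p_{11}$.*

Call a state *full* if it has $k$ high beliefs and all others are low. In a full state, *resting* means sensing $k-1$ high channels and the best low channel.

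**Lemma 4 (Gain from resting).** *In a full, 0-fresh state of the original system with $t\ge1$ slots remaining, resting has gain $\theta(\Theta_{t+1}-\underline{\mathcal R})+O(\varepsilon)$.*

*Proof of Theorem 1.* We have $\Delta\le1$, $L\ge N/k-4$ and $\varepsilon=O(k^2\delta^{L/2})$. So for any $c>0$, a large enough $C$ ensures $L\ge1$ and $\varepsilon\le c\Delta^2$ in parts 1 and 2.

For part 1, Lemma 3 and induction give $\widetilde V_t=U_t$ at all 0-fresh states for $t\le T-1$. At $\bar\pi$ every action is myopic, so the equality also holds there for $t=T$. By Proposition 2,
$$
V_T(\bar\pi)\le\widetilde V_T(\bar\pi)=U_T(\bar\pi)=W_T(\bar\pi).
$$

For part 2, the state in the second slot is full with probability $\pi^k$. By Lemma 4, resting there gains at least $\theta\Delta/2$ when $c$ is small.

For part 3, repeat the induction of part 1 using the first assertion of Lemma 3. Whenever $\Theta_T\le\underline{\mathcal R}$, this gives
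$$
V_T(\bar\pi)-W_T(\bar\pi)\le O(k\sqrt\varepsilon)\sum_{j=0}^{T-1}\beta^j,\tag{4}
$$
which tends to zero as $N\to\infty$. ∎

## IV. Infinite Horizon

### A. Optimality of myopic sensing

**Theorem 2.** *There is a constant $C$, depending only on $p_{01}$ and $p_{11}$, such that the following holds for (P2) and (P3) from the stationary start. Let $\Delta=|\underline{\mathcal R}-\Theta_\infty|$.*

1. *If $\Theta_\infty<\underline{\mathcal R}$ and $N\ge Ck\log(2k/\Delta)$, the myopic policy is optimal. For (P3) it is then optimal from every initial belief.*
2. *If $\Theta_\infty>\underline{\mathcal R}$ and $N\ge Ck\log(2k/\Delta)$, its loss is at least $\beta\theta(p_{01}p_{10})^k\Delta/2$.*
3. *If $\Theta_\infty=\underline{\mathcal R}$, its loss tends to zero as $N\to\infty$.*

*In particular, the loss tends to zero as $N\to\infty$ if and only if $\Theta_\infty\le\underline{\mathcal R}$.*

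*Proof.* **Parts 1 and 3.** Since $\Theta_T\le\Theta_\infty$, part 1 of Theorem 1 applies to all $T$ with the same $N$. Letting $T\to\infty$ proves part 1 for the stationary start. Part 3 follows from (4) in the same way.

Now consider (P3) from an arbitrary belief. Realize each channel transition as a copy of the old state with probability $\delta$, and otherwise as a new Bernoulli$(\pi)$ draw. Let $\kappa$ be the first slot in which all $N$ channels are redrawn. Then $\mathbb E\kappa<\infty$, and from slot $\kappa$ on the channels are stationary and independent of the past. So no policy earns more than $V_T(\bar\pi)+m\,\mathbb E\kappa$ in $T$ slots.

Because $\tau$ is increasing with values in $[p_{01},p_{11}]$, the myopic policy can be run as a list rule [2], [4]: sense the first $k$ channels and move the bad ones to the end. From slot $\kappa$ on, this rule is a myopic policy for a stationary start, whatever the current order. It therefore earns at least $W_T(\bar\pi)-m\,\mathbb E\kappa$. Dividing by $T$ completes part 1.

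**Part 2.** For (P2), let $T\to\infty$ in part 2 of Theorem 1, enlarging $C$ if necessary, and use $\pi\ge p_{01}p_{10}$.

For (P3), take the policy that rests in every full state and is myopic elsewhere. Its states have at most $k$ high beliefs and at most one belief in $(\pi,p_{11})$. Suppose all sensed channels are bad in one slot and all are good in the next. Any intermediate belief is sensed in the second of these slots, so the resulting state is full. Thus each slot after the second has a full state with probability at least $(p_{10}p_{01})^k$.

By telescoping, the $T$-slot reward of this policy minus $W_T(\bar\pi)$ is the expected sum of its one-step gains. By Lemma 4, each rest gains at least $\theta\Delta/2$, except in a bounded number of final slots, where the gain is bounded. Divide by $T$ and let $T\to\infty$. ∎

### B. The critical number of usable channels

Let $\Phi$ be the standard normal distribution function.

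**Theorem 3 (Square-root law).** *Fix $0<p_{01}<p_{11}<1$ and $0<\beta\le1$. For every $k$, the ratio $\Theta_\infty/\underline{\mathcal R}$ is strictly decreasing in $m\in\{1,\dots,k\}$ and is less than 1 at $m=k$. Let $m^*(k)$ be the least $m$ for which it is less than 1. Then, as $k\to\infty$,*
$$
m^*(k)=kp_{11}+\Phi^{-1}\!\Big(\frac{\beta\delta\pi}{1-\beta\theta}\Big)\sqrt{kp_{11}p_{10}}+O(1).
$$

By Theorem 2, from the stationary start and for large $N$, myopic sensing is thus optimal for $m\ge m^*$ and suboptimal for $m<m^*$. The only possible exception is a tie $\Theta_\infty=\underline{\mathcal R}$ at $m=m^*-1$.

*Proof.* Unrolling (1) gives $\Theta_\infty=\sum_{n<k}w_nP(Y_n<m)$. The weights are nonnegative and independent of $m$, and $w_0>0$. If $u$ lists the means of the Bernoulli summands of $Y_n$, then
$$
P(Y_n<m)/\underline{\mathcal R}=\mathbb E[\ell_u(Y)\mid Y<m].
$$
By Proposition 1 this is nonincreasing in $m$, and strictly decreasing for $n=0$. At $m=k$ we have $\underline{\mathcal R}=1>\Theta_\infty$ by (3).

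For the asymptotics, consider $k-1$ independent two-state chains that move to state 1 with probability $p_{11}$ from state 1 and with probability $\pi$ from state 0. Let $S_i$ count those in state 1 at time $i$. By (1),
$$
\mu_\infty(n)=\sum_{i\ge0}(\beta\theta)^iP(S_{i+1}<m\mid S_0=n),\qquad n<k.\tag{5}
$$
If $S_0=Y$, then $S_i\sim\mathrm{Bin}(k-1,q_i)$, where
$$
1-q_i=p_{10}(1+\theta+\dots+\theta^i).\tag{6}
$$
In particular $q_i\le q_1<p_{11}$ for $i\ge1$. When $Y<k-1$, starting from $Y+1$ instead changes one chain, and so raises $S_i$ by at most one. Therefore
$$
\gamma\Big(1-p_{11}^{k-1}-P\big(\mathrm{Bin}(k-1,q_1)\ge m-1\big)\Big)\le\Theta_\infty\le\gamma.
$$
For $m=kp_{11}+O(\sqrt k)$, Hoeffding's inequality shows that $\gamma-\Theta_\infty$ is exponentially small in $k$.

Let $m_0$ be the least $m$ with $P(Y<m)>\gamma$. The Berry–Esseen theorem gives $m_0=kp_{11}+\Phi^{-1}(\gamma)\sqrt{kp_{11}p_{10}}+O(1)$. By (3), $m^*\le m_0$. At $m=m_0-2$ we have $\underline{\mathcal R}\le\gamma-P(Y=m_0-2)$, and the last probability has order $k^{-1/2}$ by Stirling's formula. So $\underline{\mathcal R}<\Theta_\infty$ there for large $k$, and $m^*\in\{m_0-1,m_0\}$. ∎

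### C. Special cases

Here we consider (P3), so $\beta=1$.

**Case 1: $(k,m)=(k,k)$.** The inequality $\Theta_\infty<\underline{\mathcal R}$ always holds, in agreement with [4].

**Case 2: $(k,m)=(k,1)$.** Here $\underline{\mathcal R}=p_{10}^{k-1}$. Keeping only the first term of (5), on the event $Y<k-1$, gives
$$
\Theta_\infty/\underline{\mathcal R}\ge\delta\pi(1-\delta)\big[(1+\theta)^{k-1}-p_{11}^{k-1}\big].\tag{7}
$$

Conversely, suppose $B:=\delta\pi(1-\theta)^{-k}<1$. If $\Theta_T\le\underline{\mathcal R}$, then Lemma 1(c), (5) and (6) give
$$
\Theta_{T+1}\le\delta\pi\,\mathbb E\mu_{T-1}(Y)\le B\underline{\mathcal R}.
$$
Since $\Theta_2=0$, induction yields $\Theta_\infty\le B\underline{\mathcal R}<\underline{\mathcal R}$.

Now fix $\pi$ and let $\delta=\alpha(\ln k)/k$. For large $k$, and then large $N$, these bounds show that myopic sensing is optimal if $\alpha<1/(1-\pi)$ and suboptimal if $\alpha>1/(1-\pi)$. The condition of [1] holds for $\alpha<1-\pi$ and fails for $\alpha>1-\pi$. In this regime its range of correlations can therefore be enlarged by the factor $(1-\pi)^{-2}$ asymptotically, and by no more.

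**Case 3: $(k,m)=(2,1)$.** Solving (1) gives
$$
\mu_\infty(1)=\frac{p_{10}}{(1-\theta)(1-\theta^2)},\qquad
\mu_\infty(2)=\frac{\delta p_{10}(1+p_{11}+\theta-\theta^2)}{1-\delta p_{11}^2}\,\mu_\infty(1).
$$
Hence
$$
\frac{\Theta_\infty}{\underline{\mathcal R}}=\frac{\delta\pi p_{10}\,[1+\delta p_{11}(1+\theta-\theta^2)]}{(1-\theta)^2(1+\theta)(1-\delta p_{11}^2)}.\tag{8}
$$
Setting (8) equal to 1 gives the exact large-$N$ boundary of the region for which [1, Fig. 1] plots an inner bound.

The bracket in (8) is at most $(2-\theta)(1+\theta)$. Also $(1-\theta)^2\ge4(1-\delta)\delta\pi$ and $1-\delta p_{11}^2\ge p_{10}(1+\pi+\delta+\delta^2)$. Thus
$$
\frac{\Theta_\infty}{\underline{\mathcal R}}\le\frac{2-\delta+\delta\pi}{4(1-\delta)(1+\pi+\delta+\delta^2)}\le\max\Big\{\frac{2-\delta}{4(1-\delta^3)},\ \frac1{2(2-\delta-\delta^3)}\Big\},
$$
where the last step evaluates a ratio of affine functions at $\pi=0$ and $\pi=1$. Both terms are below 1 for $\delta\le0.85$. By comparison, $\underline{\mathcal R}/\overline{\mathcal R}<1-\delta$ here, so the condition of [1] forces $\delta<(3-\sqrt5)/2<0.382$.

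As $\delta\to1$ with $\pi$ fixed, (8) tends to $(1-\pi^2)/(3\pi-2\pi^2)$. For sufficiently slow channels and large $N$, myopic sensing is therefore optimal if $\pi>(3-\sqrt5)/2$ and suboptimal if $\pi<(3-\sqrt5)/2$.

### D. Numerical examples

For $(k,m)=(2,1)$, $p_{01}=0.005$ and $p_{11}=0.955$, the ratio (8) is about $1.66$. For $(k,m)=(13,1)$, $p_{01}=0.3$ and $p_{11}=0.7$, the bound (7) exceeds $1.06$. In both examples myopic sensing fails to be average optimal for all large $N$. The second shows that failure is not confined to extreme transition probabilities.

## V. Discussion

The conditions of [1] hold for every $N$, while ours require $N$ to be large. Some such requirement is necessary for the negative results, since myopic sensing is always optimal when $N\le k+1$ [1]. We have not determined the optimality region for intermediate $N$.

For (P1) and (P2) the results concern the stationary start, and other initial beliefs may have other thresholds. On the boundary $\Theta_T=\underline{\mathcal R}$ we prove only that the loss vanishes as $N$ grows. Negatively correlated channels are not covered, because an unsensed belief then alternates around $\pi$ and the division into high and low beliefs is not preserved.

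## VI. Conclusion

For many positively correlated channels started in steady state, the optimality of myopic sensing in the $(k,m)$ model is decided, apart from ties, by comparing $\Theta_T$ with $\underline{\mathcal R}$. The comparison weighs the information gained by resting one good channel against the immediate reward given up. Over an infinite horizon it yields a critical number of usable channels, which exceeds or falls short of $kp_{11}$ by an explicit square-root term.

## Appendix

### A. Proof of Lemma 1

(a) Let $\lambda=\max\{\delta,\Theta_T/\underline{\mathcal R}\}\le1$ and
$$
\psi(j)=\lambda\mathbf 1\{j<m\}-\beta\delta\pi\mu_{t-1}(j+1).
$$
By (2) and (3), $\psi(j)\ge0$ for $j<m$. Clearly $\psi(j)\le0$ for $j\ge m$. Proposition 1 therefore gives $\psi(j)\ell_u(j)\ge\psi(j)\ell_u(m-1)$ for every $j$. Since $t-1\le T-2$,
$$
\mathbb E\psi(X_u)\ge\ell_u(m-1)\,\mathbb E\psi(Y)\ge\ell_u(m-1)(\lambda\underline{\mathcal R}-\Theta_T)\ge0.
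$$
So the left side of (a) is at most $\lambda g(u)\le g(u)-(1-\lambda)\underline{\mathcal R}$. Finally,
$$
(1-\lambda)\underline{\mathcal R}=\min\{(1-\delta)\underline{\mathcal R},\,\Delta\}\ge(1-\delta)\Delta.
$$

(b) For $n\ge k$ this is an equality by (1). For $n<k$ the left side equals
$$
\beta\delta\pi\,\mathbb E\mu_{t-1}(Y_n+1)+\beta\theta\,\mathbb E\mu_{t-1}(Y_n).
$$
By (a), the first term is at most $P(Y_n<m)$.

(c) Use induction on $t$. On each of the ranges $n<k$ and $n\ge k$, the claim follows from (1) and the stochastic monotonicity of $Y_n$ and $Z_n$. Between the ranges, (b) gives
$$
\mu_t(k)=\beta\delta\,\mathbb E\mu_{t-1}(Z_k)\le\beta\delta\,\mathbb E\mu_{t-1}(Z_{k-1})\le\mu_t(k-1).\qquad∎
$$

### B. Proof of Lemma 2

*An ideal system.* Modify the rounded system so that it has an unlimited supply of low channels, all with belief exactly $\pi$. Under myopic sensing the number of high beliefs moves from $n$ to $Z_n$. Let $D_t(n)$ be the myopic value with $n+1$ high beliefs minus that with $n$.

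For $n<k$, the two states differ in one sensed belief, which is $p_{11}$ in one and $\pi$ in the other. For $n\ge k$, they differ in one unsensed high belief, which survives with probability $\delta$. Hence
$$
D_t(n)=\begin{cases}\theta\,\mathbb E\big[\mathbf 1\{Y_n<m\}+\beta D_{t-1}(Y_n)\big],&n<k,\\ \beta\delta\,\mathbb E D_{t-1}(Z_n),&n\ge k.\end{cases}
$$
Comparison with (1) shows that $D_t=\theta\mu_t$.

Next, add to $n\le k$ high beliefs one channel with belief $a\in[\pi,p_{11}]$ that follows the original, unrounded dynamics. Let $d_t(a,n)$ be the increase in myopic value. If $n<k$, the new channel is sensed in place of a low one, so
$$
d_t(a,n)=(a-\pi)\,\mathbb E\big[\mathbf 1\{Y_n<m\}+\beta D_{t-1}(Y_n)\big].
$$
If $n=k$, it waits, so $d_t(a,k)=\beta\,\mathbb E\,d_{t-1}(\tau(a),Z_k)$. By induction, $d_t(a,n)=(a-\pi)\mu_t(n)$ in both cases.

*(L1) and (L2) for $t\le L$.* The states in these assertions are 2-fresh and remain so. Every low belief that the myopic policy senses is therefore within $\delta^L$ of $\pi$. Couple each system with its ideal counterpart. Over $L$ slots the sensing outcomes differ with probability at most $kL\delta^L$, and the total reward is at most $kL$. So each value is within $\varepsilon$ of its ideal value.

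*(L1) and (L2) for $t>L$.* Run the myopic policy from two states of the same system, original or rounded. In each slot sort both states and couple them position by position. Couple sensing outcomes monotonically, and use the same rounding outcome for two high beliefs.

Each pair of beliefs then keeps its order. This includes an unsensed high belief paired with a low one, since the former stays at least $\pi$ and the latter at most $\pi$. In every case a belief $x$ has mean $\tau(x)$ after the slot. The expected $\ell^1$ distance is therefore multiplied by $\delta$, and sorting again cannot increase it.

The expected rewards in a slot differ by at most the $\ell^1$ distance, which is initially at most 1. So the slots after the first $L$ change the left side of (L1) or (L2) by at most $\delta^L/(1-\delta)$. By (2), the same bound holds for $\mu_t-\mu_L$. This proves (L1) and (L2).

*(L3).* Let $e_t\ge0$ be the least number such that
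$$
U_t(a,\sigma)-U_t(b,\sigma)\le(a-b)(\mu_t(n)+e_t)
$$
for all admissible $\sigma$ and all low $a>b$. Then $e_0=0$. By subdividing $[b,a]$, we may assume that no entry of $\sigma$ lies strictly between $b$ and $a$. The myopic policy can then give the distinguished channel the same rank in both states. Let $\sigma'$ be the next value of $\sigma$, which is again 1-fresh.

**Case 1: the channel is sensed.** Then $n<k$. The other sensed beliefs $u$ consist of $n$ high ones and $k-1-n$ low ones within $\delta^L$ of $\pi$. So $X_u$ is within $k\delta^L$ of $Y_n$ in total variation, and $\sigma'$ has $X_u$ high beliefs. By (L1), the difference of values divided by $a-b$ is
$$
g(u)+\beta\,\mathbb E\big[U_{t-1}(p_{11},\sigma')-U_{t-1}(p_{01},\sigma')\big]=\mu_t(n)+O(\varepsilon).
$$

**Case 2: the channel is not sensed.** The immediate rewards agree, and $\tau(a)-\tau(b)=\delta(a-b)$. The number of high beliefs in $\sigma'$ is within $k\delta^L$ of $Z_n$ in total variation. By Lemma 1(b), the same quotient is at most
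$$
\beta\delta\big(\mathbb E\mu_{t-1}(Z_n)+e_{t-1}\big)+O(\varepsilon)\le\mu_t(n)+\delta e_{t-1}+O(\varepsilon).
$$

Together the two cases give $e_t\le\delta e_{t-1}+O(\varepsilon)$. Hence $e_t=O(\varepsilon)$, uniformly in $t$. ∎

### C. Proof of Lemma 3

Given a non-myopic action, exchange its smallest sensed belief $y$ for the largest unsensed belief. The incoming belief exceeds $y$, so $y$ is low. By freshness, the incoming belief is at least $\pi-\delta^L$. An incoming channel is never removed by a later exchange, so at most $k$ exchanges produce a myopic action. It thus suffices to bound from below the change in value caused by one exchange.

Let $u$ list the other $k-1$ sensed beliefs. Let $\sigma$ be the random next state of the $N-2$ channels not involved in the exchange. It is 0-fresh, is independent of the two exchanged channels, and has $n\ge X_u$ high beliefs. Write $U(a,b)=U_{t-1}(a,b,\sigma)$ and $\mu=\mu_{t-1}$. For $x\in[y,\pi]\cup\{1\}$, define
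$$
J(x)=yU(p_{11},\tau(x))+(1-y)U(p_{01},\tau(x))-xU(p_{11},\tau(y))-(1-x)U(p_{01},\tau(y)),
$$
$$
G(x)=(x-y)g(u)-\beta\,\mathbb EJ(x).
$$
If the incoming belief is a low value $x$, the exchange adds $G(x)$ to the value. If it is high, the exchange adds $\delta G(1)+(1-\delta)G(\pi)$, because $p_{11}=\delta+(1-\delta)\pi$, $\tau(1)=p_{11}$ and $\tau(\pi)=\pi$.

We claim that for $x=1$, and for $\max\{y,\pi-\delta^L\}\le x\le\pi$,
$$
J(x)\le(x-y)\big(\delta\pi\mu(n+1)+O(\sqrt\varepsilon)\big).\tag{9}
$$
Note first that, by two applications of (L1), replacing one low argument of $U$ by another changes $U$ by $O(\varepsilon)$.

**Case 1: $x=1$.** By (L1) and symmetry,
$$
\begin{aligned}
J(1)&=y\big[U(p_{11},p_{11})-U(\tau(y),p_{11})\big]+(1-y)\big[U(p_{01},p_{11})-U(\tau(y),p_{11})\big]\\
&=y\theta\mu(n+1)+O(\varepsilon).
\end{aligned}
$$
Since $y\le\pi$, we have $y\theta\le\delta\pi(1-y)$ and $1-y\ge1-\pi$. This gives (9).

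For $x\le\pi$, rearrange the definition as
$$
\begin{aligned}
J(x)={}&y\big[U(p_{11},\tau(x))-U(p_{11},\tau(y))\big]+(1-y)\big[U(p_{01},\tau(x))-U(p_{01},\tau(y))\big]\\
&-(x-y)\big[U(p_{11},\tau(y))-U(p_{01},\tau(y))\big].
\end{aligned}
$$
By (L1), the last bracket equals $\theta\mu(n)+O(\varepsilon)$.

**Case 2: $x\le\pi$ and $y\ge\pi-2\sqrt\varepsilon$.** Apply (L3) to the first two brackets and use $\theta=\delta(1-\pi)$. The result is
$$
J(x)\le(x-y)\big[\delta y\mu(n+1)+\delta(\pi-y)\mu(n)+O(\varepsilon)\big],
$$
which implies (9).

**Case 3: $x\le\pi$ and $y<\pi-2\sqrt\varepsilon$.** The first two brackets are $O(\varepsilon)$ and $\mu(n)\ge0$, so $J(x)\le O(\varepsilon)$. Moreover $x-y\ge2\sqrt\varepsilon-\delta^L\ge\sqrt\varepsilon$. Again (9) follows.

By Lemma 1(c), $\mu(n+1)\le\mu(X_u+1)$. Combining this with (9) and Lemma 1(a),
$$
G(x)\ge(x-y)\big[(1-\delta)\Delta-O(\sqrt\varepsilon)\big].
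$$
Each exchange therefore lowers the value by at most $O(\sqrt\varepsilon)$. It does not lower the value at all if $\varepsilon\le c\Delta^2$ with $c$ small enough. ∎

### D. Proof of Lemma 4

By freshness, the best low belief is $y=\pi-O(\varepsilon)$. Resting changes the immediate reward by
$$
-(p_{11}-y)\underline{\mathcal R}=-\theta\underline{\mathcal R}+O(\varepsilon).
$$

Let $\sigma$ be the next state of the $N-2$ channels that resting and the myopic action treat alike. It has $Y$ high beliefs and the rest are low. Write $W(a,b)=W_{t-1}(a,b,\sigma)$, $w=W(p_{01},p_{01})$ and $\mu=\mu_{t-1}$. Since $\tau(p_{11})-\pi=\delta\theta$, repeated use of (L2) gives, up to errors $O(\varepsilon)$,
$$
\begin{aligned}
W(p_{01},\tau(y))&=w, & W(p_{11},\tau(y))&=w+\theta\mu(Y),\\
W(p_{01},\tau(p_{11}))&=w+\delta\theta\mu(Y), & W(p_{11},\tau(p_{11}))&=w+\theta\mu(Y)+\delta\theta\mu(Y+1).
\end{aligned}
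$$
The myopic action leads to the states in the first row, with probabilities $p_{10}$ and $p_{11}$. Resting leads to those in the second row, with probabilities $1-y$ and $y$. Given $\sigma$, resting therefore raises the continuation value by
$$
\theta\mu(Y)\big[\pi+\delta(1-\pi)-p_{11}\big]+\theta\delta\pi\mu(Y+1)+O(\varepsilon).
$$
The bracket is zero. Taking expectations, multiplying by $\beta$ and adding the immediate change gives $\theta(\Theta_{t+1}-\underline{\mathcal R})+O(\varepsilon)$. ∎
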